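\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,times}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\title{Convex Adversarial Training of Polynomial Activation Networks\\ via a Single Rank-One Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training of a neural network is nonconvex both in the weights and in the attack. Kuelbs, Lall and Pilanci showed that, for sufficiently wide two-layer networks with degree-two polynomial activations and $\ell_2$-bounded attacks, it is nevertheless solved exactly by a semidefinite program (SDP). Their proof passes through two Lagrange duals and imports two versions of the S-procedure and a matrix decomposition. We give a short proof whose only outside input is the spectral theorem. One rank-one decomposition lemma removes both sources of nonconvexity. Applied to the SDP variables, it produces the neurons. Applied to a matrix of rank two, it verifies an explicit formula for the multipliers that certify robustness. The argument keeps the original width threshold and uses no duality, no separation theorem and no convexity of the loss.
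\end{abstract}

\section{Introduction}
Small perturbations of an input can change the prediction of a neural network \citep{goodfellow}. A standard defense is to train against the worst perturbation \citep{madry}, but the resulting problem can rarely be solved to global optimality. Convex reformulations offer a way around this for two-layer networks. \citet{pilanci} gave one for ReLU activations, which \citet{bai} adapted to adversarial training. \citet{bartan} gave one for polynomial activations, and \citet{kuelbs} extended it to an exact SDP for adversarial training. Their exactness theorem is the subject of this paper.

Most of the work in the proof of \citet{kuelbs} goes into the lower bound. It applies the S-procedure with inequality, dualizes, exchanges a minimum with a maximum, applies the S-procedure with equality twice, and dualizes again. The two S-procedures are taken from \citet{boyd} and \citet{polik}. The upper bound cites the neural decomposition of \citet{bartan}. We know of no other published proof. The argument can be shortened by using the lifted parameterization in Section 2 of \citet{bartan}, but it then still rests on two imported theorems, the decomposition and the S-procedure. We prove the first in one paragraph and obtain the second from its rank-two case.

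The ideas we combine are classical. The decomposition lemma is due to \citet{sturm}, and neural decomposition is an instance of it. It is a form of the theorem of \citet{fillmore} that a traceless matrix has zero diagonal in some orthonormal basis. Our induction is the usual one for that theorem (see \citealp[Lemma 2]{damm}), and the device of summing eigenvectors comes from \citet{bental}. The S-procedure is due to \citet{yakubovich}, who used a convexity theorem of \citet{dines} and separation. Other proofs use a lemma of \citet{yuan} or dual cone calculus \citep{hauser}. Closest to ours are the rank-one proofs of \citet{bental} and \citet{sturm}, surveyed by \citet{polik}, in which the multiplier comes from duality or separation. We instead define it as an infimum, as \citet{krein} did for indefinite inner product spaces (see \citealp[Chapter II]{bognar}). That approach needs an inequality comparing a positive and a negative vector, and the decomposition lemma supplies it immediately.

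\subsection{Contributions}
This paper provides (1) a self-contained proof of Theorem 3.1 of \citet{kuelbs}, including the width threshold and the recovery of weights, and (2) the observation behind it, that the lemma needed to recover the neurons also certifies robustness, so that no second tool is required. The proof maps feasible points of each problem directly to feasible points of the other. It therefore applies to every nonincreasing loss and also identifies the optimal value below the width threshold.

\subsection{Paper Organization \& Notation}
Section \ref{sec:lift} recalls how a network is encoded by two matrices. Section \ref{sec:adv} states the training problems and the theorem, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:main} proves the theorem from one lemma and its corollary, which are proved in Appendix \ref{app:lemmas}. Appendix \ref{app:zero} covers the degenerate case of attack radius zero.

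\textbf{Notation:} Let $[n]=\{1,\dots,n\}$, and let $\mathcal S^N$ be the space of real symmetric $N\times N$ matrices, with $\langle A,B\rangle=\Tr(AB)$. We write $A\succeq0$ if $A$ is positive semidefinite, and $A(z)=z^TAz=\langle A,zz^T\rangle$ for the quadratic form of $A$. For $u\in\mathbb R^d$, $Y\in\mathcal S^{d+1}$ and $r\ge0$, we write
\[
\bar u=\begin{bmatrix}u\\1\end{bmatrix},\qquad
Y=\begin{bmatrix}Y_1&Y_2\\Y_2^T&Y_4\end{bmatrix}\ \text{ with }Y_4\in\mathbb R,\qquad
G_r=\begin{bmatrix}I_d&0\\0&-r^2\end{bmatrix}.
\]
Thus $G_r(\bar u)=\|u\|_2^2-r^2$ and $\langle G_1,Y\rangle=\Tr(Y_1)-Y_4$.

\section{Convex Lifting for Polynomial Activation Networks}
\label{sec:lift}
Fix real numbers $a,b,c$ and let $\sigma(t)=at^2+bt+c$. A network of width $m$ has unit vectors $u_j\in\mathbb R^d$ and scalars $\alpha_j$ as weights, and computes
\[
f(x)=\sum_{j=1}^m\sigma(x^Tu_j)\alpha_j .
\]
Following \citet{bartan}, we associate with it the two matrices
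\begin{equation}
\label{eq:lift}
Z=\sum_{j:\,\alpha_j>0}\alpha_j\,\bar u_j\bar u_j^T,\qquad
Z'=\sum_{j:\,\alpha_j<0}|\alpha_j|\,\bar u_j\bar u_j^T,
\end{equation}
which we call its \emph{lift}. They are positive semidefinite, and their ranks sum to at most $m$. Since $G_1(\bar u_j)=0$, they satisfy $\langle G_1,Z\rangle=\langle G_1,Z'\rangle=0$.

For $Y\in\mathcal S^{d+1}$, put $f_Y(x)=ax^TY_1x+bx^TY_2+cY_4$. This is linear in $Y$ and equals $\sigma(x^Tu)$ when $Y=\bar u\bar u^T$. Hence the lift determines both the output and the regularizer:
\begin{equation}
\label{eq:preserve}
f=f_{Z-Z'},\qquad \sum_{j=1}^m|\alpha_j|=Z_4+Z_4' .
\end{equation}

\section{Convex Adversarial Training for Polynomial Activation Networks}
\label{sec:adv}
The data are $x_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$ for $i\in[n]$. Fix a radius $r>0$, a regularization strength $\beta\in\mathbb R$, and a loss $\ell:\mathbb R^n\to\mathbb R$ that is nonincreasing in each coordinate, such as the hinge loss. The adversarial training problem is
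\begin{equation}
\label{eq:noncvx}
\begin{aligned}
\minimize_{\{u_j,\alpha_j\}_{j=1}^m,\,w}\quad&\ell(w)+\beta\sum_{j=1}^m|\alpha_j|\\
\text{subject to}\quad&w_i=\min_{\|\Delta\|_2\le r}y_if(x_i+\Delta)\quad\forall i\in[n],\\
&\|u_j\|_2=1\quad\forall j\in[m].
\end{aligned}
\end{equation}
Given $Z,Z'\in\mathcal S^{d+1}$ and $w\in\mathbb R^n$, put $\tilde Z=Z-Z'$ and
\[
F_i=\begin{bmatrix}
y_ia\tilde Z_1&y_i\big(a\tilde Z_1x_i+\tfrac b2\tilde Z_2\big)\\[1mm]
y_i\big(a\tilde Z_1x_i+\tfrac b2\tilde Z_2\big)^T&y_if_{\tilde Z}(x_i)-w_i
\end{bmatrix}.
\]
This matrix is linear in $(Z,Z',w)$. Expanding $f_{\tilde Z}$ around $x_i$ shows that
\begin{equation}
\label{eq:score}
F_i(\bar\Delta)=y_if_{\tilde Z}(x_i+\Delta)-w_i\qquad\forall\Delta\in\mathbb R^d .
\end{equation}
The program of \citet{kuelbs}, which is convex whenever $\ell$ is, reads
\begin{equation}
\label{eq:sdp}
\begin{aligned}
\minimize_{Z,Z',w,\lambda}\quad&\ell(w)+\beta(Z_4+Z_4')\\
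\text{subject to}\quad&Z\succeq0,\quad Z'\succeq0,\quad\langle G_1,Z\rangle=\langle G_1,Z'\rangle=0,\\
&F_i+\lambda_iG_r\succeq0,\quad\lambda_i\ge0\quad\forall i\in[n].
\end{aligned}
\end{equation}
The equalities are their trace constraints. Since $y_i^2=1$, the matrix $F_i+\lambda_iG_r$ is their $i$-th block matrix, with the transposes in the off-diagonal blocks placed so that the dimensions agree.

\begin{thm}[\citealp{kuelbs}]
\label{thm:main}
Let $(Z^\star,Z'^\star,w^\star,\lambda^\star)$ be optimal for (\ref{eq:sdp}), and let $m\ge m^\star=\rank Z^\star+\rank Z'^\star$. Then (\ref{eq:noncvx}) and (\ref{eq:sdp}) have equal optimal values, and an optimal solution of (\ref{eq:noncvx}) with $m^\star$ nonzero weights $\alpha_j$ can be constructed from $Z^\star$ and $Z'^\star$.
\end{thm}

The proof is in Appendix \ref{app:main}. It shows slightly more: for \emph{every} width $m$, whether or not the optima are attained, the value of (\ref{eq:noncvx}) equals that of (\ref{eq:sdp}) with the added constraint $\rank Z+\rank Z'\le m$.

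\section{Conclusion}
\label{sec:conclusion}
The neurons are constrained by the single quadratic form $G_1$, and the attacks by the single quadratic form $G_r$. This is why one decomposition lemma handles both, and why the exactness of the SDP can be checked directly on feasible points. Convexity of the loss matters only for solving (\ref{eq:sdp}) efficiently.

\appendix
\section{Proof of the Main Theorem}
\label{app:main}
Subsection \ref{app:lower} turns a network into a feasible point of (\ref{eq:sdp}), and Subsection \ref{app:upper} goes the other way. They use the following lemma and its corollary, both proved in Appendix \ref{app:lemmas}.

\begin{lemma}[Rank-one decomposition]
\label{lem:decomp}
Let $G,Z\in\mathcal S^N$ satisfy $Z\succeq0$, $\rank Z\le k$ and $\langle G,Z\rangle=0$. Then $Z=\sum_{j=1}^kz_jz_j^T$ for some vectors $z_j$ with $G(z_j)=0$.
\end{lemma}

\begin{corollary}[S-procedure with explicit multiplier]
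\label{cor:mult}
Let $F,G\in\mathcal S^N$. Suppose that the form $G$ takes a negative value, and that $F(z)\ge0$ whenever $G(z)\le0$. Then $\lambda=\inf\{F(q):G(q)=-1\}$ lies in $[0,\infty)$, and $F+\lambda G\succeq0$.
\end{corollary}

\subsection{Lower bound: lifting a network}
\label{app:lower}
Take a feasible point $(\{u_j,\alpha_j\},w)$ of (\ref{eq:noncvx}). Its lift $(Z,Z')$ satisfies the first line of constraints in (\ref{eq:sdp}). By (\ref{eq:preserve}) and (\ref{eq:score}), we have $F_i(\bar\Delta)\ge0$ whenever $\|\Delta\|_2\le r$. Every $z$ with $G_r(z)\le0$ is a scalar multiple of such a $\bar\Delta$, because its last coordinate can vanish only if $z=0$. So $F_i(z)\ge0$ whenever $G_r(z)\le0$. Since $G_r(\bar0)=-r^2<0$, Corollary \ref{cor:mult} gives $\lambda_i\ge0$ with $F_i+\lambda_iG_r\succeq0$.

Thus $(Z,Z',w,\lambda)$ is feasible for (\ref{eq:sdp}), with $\rank Z+\rank Z'\le m$. By (\ref{eq:preserve}), it has the same objective value as the network.

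\subsection{Upper bound: recovering a network}
\label{app:upper}
Take a feasible point $(Z,Z',w,\lambda)$ of (\ref{eq:sdp}) with $\rank Z+\rank Z'\le m$. Lemma \ref{lem:decomp} writes $Z$ and $Z'$ as sums of $\rank Z$ and $\rank Z'$ terms $zz^T$ with $G_1(z)=0$. By the rank count, no term is zero. Hence each $z$ equals $t\bar u$ with $t\ne0$ and $\|u\|_2=1$. Take the neuron $(u,t^2)$ for each term of $Z$ and the neuron $(u,-t^2)$ for each term of $Z'$, and pad to width $m$ with neurons that have $\alpha_j=0$.

The resulting network $f$ has lift $(Z,Z')$, so (\ref{eq:preserve}) holds. For $\|\Delta\|_2\le r$, identity (\ref{eq:score}) and the constraint $F_i+\lambda_iG_r\succeq0$ give
\[
y_if(x_i+\Delta)-w_i=F_i(\bar\Delta)\ge\lambda_i\big(r^2-\|\Delta\|_2^2\big)\ge0 .
\]
The worst-case scores $w_i'=\min_{\|\Delta\|_2\le r}y_if(x_i+\Delta)$ therefore satisfy $w_i'\ge w_i$, and so $\ell(w')\le\ell(w)$. Thus $(\{u_j,\alpha_j\},w')$ is feasible for (\ref{eq:noncvx}), with objective value at most that of $(Z,Z',w,\lambda)$.

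When $m\ge m^\star$, this construction applies to $(Z^\star,Z'^\star,w^\star,\lambda^\star)$. It yields a network with $m^\star$ nonzero weights $\alpha_j$ whose objective is at most the optimal value of (\ref{eq:sdp}). By Subsection \ref{app:lower}, no network has an objective below that value. This proves Theorem \ref{thm:main}. \hfill$\square$

\section{Proofs of the Lemma and Its Corollary}
\label{app:lemmas}
\subsection{Proof of the Rank-One Decomposition}
We use induction on $k$, the case $k=0$ being trivial. Write $Z=PP^T$, where $P$ has $k$ columns. The matrix $A=P^TGP$ has trace $\langle G,Z\rangle=0$. Take an orthonormal basis $v_1,\dots,v_k$ of eigenvectors of $A$, and set $v=(v_1+\dots+v_k)/\sqrt k$ and $z=Pv$. Then $\|v\|_2=1$ and $G(z)=v^TAv=\Tr(A)/k=0$. The remainder
\[
Z-zz^T=P(I_k-vv^T)P^T
\]
is positive semidefinite, has rank at most $k-1$, and has zero inner product with $G$. Apply the induction hypothesis to it. \hfill$\square$

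\subsection{Proof of the S-procedure With Explicit Multiplier}
The infimum is taken over a nonempty set of nonnegative numbers, so $0\le\lambda<\infty$. By homogeneity, it suffices to check $F(p)+\lambda G(p)\ge0$ when $G(p)\in\{-1,0,1\}$. For $G(p)=-1$ this follows from the definition of $\lambda$, and for $G(p)=0$ it is the hypothesis. Let $G(p)=1$, and take any $q$ with $G(q)=-1$. Then $\langle G,pp^T+qq^T\rangle=0$, so Lemma \ref{lem:decomp} gives
\[
pp^T+qq^T=z_1z_1^T+z_2z_2^T,\qquad G(z_1)=G(z_2)=0 .
\]
Taking the inner product with $F$ yields $F(p)+F(q)=F(z_1)+F(z_2)\ge0$. The infimum over $q$ gives $F(p)+\lambda\ge0$. \hfill$\square$

\section{The Case of Radius Zero}
\label{app:zero}
The proof in \citet{kuelbs} needs $r>0$ for strict feasibility. Theorem \ref{thm:main} also holds at $r=0$ if $\ell$ is continuous, as every convex $\ell:\mathbb R^n\to\mathbb R$ is. Subsection \ref{app:upper} is unchanged. In Subsection \ref{app:lower}, replace each $w_i$ by $w_i-\varepsilon$ with $\varepsilon>0$. The bottom-right entry of $F_i+\lambda_iG_0$ is then $\varepsilon$, and its Schur complement is $\lambda_iI_d$ plus a matrix independent of $\lambda_i$. Hence $F_i+\lambda_iG_0\succeq0$ for large $\lambda_i$, and letting $\varepsilon\to0$ gives the lower bound.

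\end{document}
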